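# An Extremal Proof of the Existence of Representative Samples

Claude

*Autonomous unpublished manuscript*

Schubert (1974) proved that if only finitely many programs have any given length, then every programmable function has a finite subset whose minimal programs are all programs for the whole function. A four-sentence proof of this theorem is given, under the same hypotheses. It replaces the diagonal construction by a single choice, that of a sample with the fewest short programs. The same count bounds the cardinality of irredundant samples. Schubert's bound on the number of bits needed for a decision table is also obtained without decision trees, for binary machines which simulate any decoder at the cost of a fixed prefix. That part adapts an argument of Manoj and Srebro.

## 1. Introduction

A learner which always proposes a shortest program agreeing with its data can be led to any programmable function by finitely many examples. This is the main theorem of Schubert (1974, Theorem 1). It requires only that there be finitely many programs of each length.

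Schubert's proof, which he relates to one of Pager (1969), is diagonal. It fixes a minimal program for the function and separates the programs of no greater length into correct and incorrect ones. After treating the case in which none is incorrect, it selects a counterexample to each incorrect program and verifies that the counterexamples form a suitable sample. Incorrect candidates are likewise eliminated one by one in identification by enumeration (Gold, 1967). Recent relatives of the theorem are given by Ahuja and Mansouri (2024) and Chen, Ma, and Li (2025).

In Section 2 the sample is chosen by an extremal property instead of being constructed. The proof needs no minimal program for the function, no list of incorrect programs, no family of counterexamples, and no case distinction.

The gain is modest. The diagonal proof is already short and can itself be pruned to a few sentences. Against that pruned form, the advantage claimed is the removal of the construction, and not a further saving in length. The ingredients are also familiar. The programs agreeing with a sample form its version space (Mitchell, 1982), and choosing a minimal member of a family of sets is a standard device. The sample obtained resembles the locking sequences of Blum and Blum (1975), in that further data change nothing.

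Section 3 derives Schubert's bound on sample cardinality from the same count. Section 4 treats the bound in bits quoted in his abstract. Neither section is needed for the main theorem, and no result of his paper is used in any proof.

## 2. Existence of Representative Samples

A machine is fixed, on which each program computes a partial function from $N$ to $N$. Functions are identified with sets of argument-value pairs.

**Definition.** A program *fails on* $\langle y,z\rangle$ if, given input $y$, it does not halt with output $z$. It is a *program for* $\phi$ if it fails on no element of $\phi$. A function with at least one program is *programmable*.

**Definition.** A *length measure* gives each program $p$ a nonnegative integer length $|p|$, with finitely many programs of each length. A *minimal program* for $\phi$ is a program for $\phi$ of least length.

**Definition.** A *sample* of $\phi$ is a finite subset of $\phi$, possibly empty. A subset of $\phi$ is *representative* of $\phi$ if each of its minimal programs is a program for $\phi$.

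These are Schubert's notions. The machine need not be universal, the measure need not be recursive, and $\phi$ need be neither total nor recursively enumerable.

**Theorem 1.** *For any machine and length measure, every programmable function $\phi$ has a representative sample.*

*Proof.* Let $b$ be the length of any program for $\phi$. Among all samples of $\phi$, choose one, $\xi$, having the fewest programs of length at most $b$. Each of these programs is a program for $\phi$, for if one failed on an element of $\phi$, adjoining that element to $\xi$ would give a sample with fewer. The minimal programs for $\xi$ are among them, since $\xi\subseteq\phi$ has a program of length $b$. ∎

*Remarks.* (i) The choice is possible because the numbers compared are nonnegative integers. This is the only use of the finiteness assumption.

(ii) Enlarging a sample never adds programs. Hence every sample of $\phi$ containing $\xi$ also attains the minimum, and is representative by the same proof.

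(iii) Unlike the diagonal argument, the proof does not depend on handling the incorrect programs individually. Suppose, for example, that "programs" are real polynomials and length is degree. The programs of length at most $b$ for a sample then form a nonempty, finite-dimensional affine space. The proof applies with "fewest" read as "of least dimension," although there may be uncountably many incorrect programs.

**Corollary 1.1.** *In any enumeration of a programmable function, all sufficiently long initial segments are representative.*

*Proof.* They contain $\xi$, so Remark (ii) applies. ∎

**Corollary 1.2.** *If $\phi$ is programmable on each of finitely many machines, each with its own length measure, then one sample is representative of $\phi$ for all of them.*

*Proof.* Take the union of the samples chosen for the separate machines, and apply Remark (ii). ∎

## 3. The Cardinality of Critical Samples

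The count used in Theorem 1 also gives Schubert's Theorem 2.

**Definition.** A representative sample of $\phi$ is *critical* if none of its proper subsets is representative of $\phi$.

**Theorem 2.** *If $\phi$ has a program of length $b$, then every critical sample of $\phi$ has fewer elements than there are programs of length at most $b$.*

*Proof.* For a sample $\eta$ of $\phi$, let $V(\eta)$ be the set of its programs of length at most $b$. This set is nonempty, and its shortest members are the minimal programs for $\eta$. Let $\xi=\{u_1,\dots,u_l\}$ be a critical sample with $l$ elements, and consider the chain

$$V(\varnothing)\supseteq V(\{u_1\})\supseteq V(\{u_1,u_2\})\supseteq\cdots\supseteq V(\xi).$$

If adjoining $u_i$ removed no program, then $V(\xi-\{u_i\})=V(\xi)$, and $\xi-\{u_i\}$ would be representative. So all $l$ inclusions are proper. Since $V(\xi)$ is nonempty, $l<\#V(\varnothing)$. ∎

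## 4. The Number of Bits in Programs for Decision Tables

In this section programs and arguments are binary strings, and length is the number of bits. Programs need not mark their own ends. As in Section 4 of Schubert's paper, the machine is assumed to simulate any decoder at the cost of a fixed prefix:

> (U) For each total recursive function $D(w,y)$ there is a string $d$ such that, for every string $w$, the concatenation $dw$ is a program for $y\mapsto D(w,y)$.

A *table* is a finite function with values in $\{0,1\}$. The length of a minimal program for a table $\xi$ is written $K(\xi)$.

Schubert bounds $K(\xi)$ by encoding a decision tree. This requires the enumeration of binary trees, Stirling's formula, and a code in several segments. All three can be avoided by using the random covering families of Kleitman and Spencer (1973).

The application of such families to program length is due to Manoj and Srebro (2023, Section 3). For $l$ arguments of common length $m$, their result gives a program of at most $l+3\log_2 l+\log_2 m+O(1)$ bits. The proof below follows their method with one change: a single array serves all tables assigned the same code length. Thus no parameters are stored, and arguments may differ in length.

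**Theorem 3.** *Assume (U). There is a constant $c$ such that every table $\xi$ with $l\geq1$ elements, whose longest argument has $m\geq1$ bits, satisfies*

$$K(\xi)\leq l+\lceil\log_2(lm)\rceil+c.$$

*Proof.* Call such a table *$n$-small* if $4lm\,2^l\leq2^n$. For each $n$ there are finitely many $n$-small tables, and they can be listed effectively. Consider an array with a row for each $n$-bit string and a column for each string of at most $2^n$ bits, and fill it with independent fair bits.

A given row agrees with a given $n$-small table with probability $2^{-l}$. The probability that no row agrees with that table is therefore

$$(1-2^{-l})^{2^n}\leq e^{-4lm}.$$

There are at most $2^{(m+2)l}\leq8^{lm}$ tables with parameters $l,m$. Since $e^4>32$ and $lm\geq l+m-1$, the probability that some $n$-small table agrees with no row is at most

$$\sum_{l,m\geq1}(8e^{-4})^{lm}\leq\sum_{l,m\geq1}4^{-(l+m-1)}=\frac49<1.$$

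Hence some array has a row agreeing with each $n$-small table. The lexicographically first such array, $A_n$, can be found from $n$ by a finite search.

Let $D(w,y)$ be the entry of $A_{|w|}$ in row $w$ and column $y$, or $0$ if there is no such column. Then $D$ is total recursive; let $d$ be its prefix under (U). The given table $\xi$ is $n$-small for $n=l+\lceil\log_2(lm)\rceil+2$. So $dw$ is a program for $\xi$ for some $n$-bit string $w$, and $c=|d|+2$ suffices. ∎

**Corollary.** *Assume (U), and let a decision function have a representative sample with parameters $l,m\geq1$. Then the function has a program of at most*

$$(3+\lceil\log_2m\rceil)(l-1)+c'$$

*bits, where $c'$ depends only on the machine. The same bound holds for $K(\xi)$, where $\xi$ is any table with these parameters.*

*Proof.* If $l=1$, a program for one of the two constant functions serves for the table. If $l\geq2$, then $l\leq2(l-1)$ and $\lceil\log_2l\rceil\leq l-1$, so

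$$l+\lceil\log_2(lm)\rceil\leq(3+\lceil\log_2m\rceil)(l-1),$$

and Theorem 3 applies. Finally, a minimal program for a representative sample is a program for the function represented. ∎

This contains parts (c) and (d) of Schubert's Theorem 5. The latter is the bound $(4+\lceil\log_2m\rceil)(l-1)+c$ quoted in his abstract.

## 5. Concluding Remarks

A programmable function is represented by any sample which leaves as few short programs as possible. This observation proves the existence theorem in its full generality and gives its forms for enumerations and for several machines. Like the diagonal argument, it provides no algorithm for finding the sample. Schubert (1974, Sections 3 and 5) shows that in general there is none, and his other results on solvability are not reproved here.
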